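# Optimal approximation with a fixed number of solutions of biobjective Max Cut, and asymptotic bounds for Max Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bazgan, Gourvès and Monnot proved that the Pareto set of a biobjective symmetric submodular maximization problem can be $\rho_p$-approximated with $p$ solutions, where $\rho_p\in(0,1)$ solves $x^p+x^{\lceil p/2\rceil}=1$. They asked for lower bounds. We show that their ratio is optimal for every $p$, already for weighted MAX CUT on $p+2$ vertices. Thus the worst-case size of a smallest $(1-\varepsilon)$-approximate Pareto set is $2\ln\varphi/\varepsilon+O(1)$, where $\varphi$ is the golden ratio. For weighted biobjective MAX BISECTION we show that this size is $(2\ln 2+o(1))/\varepsilon$, which is larger. A single bisection cannot guarantee more than $3/7$ on six vertices, while $1/2-o(1)$ is attainable in polynomial time as the number of vertices grows.

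## 1 Introduction

A problem with two objectives may have exponentially many efficient solutions, whereas a decision maker can examine only a few. It is therefore natural to fix a number $p$ and ask how well $p$ solutions can represent all the others. Papadimitriou and Yannakakis [10] showed that, under mild assumptions, ratio $1-\varepsilon$ is reached by a set of size polynomial in $1/\varepsilon$ and in the size of the instance.

Bazgan, Gourvès and Monnot [4] removed the dependence on the instance for a class of problems. This class contains biobjective MAX CUT, MAX SET SPLITTING and, more generally, the maximization of two non negative symmetric submodular functions. They proved that $p$ solutions always achieve the ratio $\rho_p$ defined by

$$\rho_p^{\,p}+\rho_p^{\lceil p/2\rceil}=1,\qquad 0<\rho_p<1 .$$

The first six values are approximately $0.5$, $0.618$, $0.755$, $0.786$, $0.838$ and $0.852$. Their argument uses a single exchange property, Property 1 below, so one might expect the structure of cuts to give more. They left open the question of lower bounds for a given number of solutions. They also left undecided whether MAX BISECTION has the exchange property.

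In this paper we answer the first question exactly for MAX CUT, and the second negatively. All edge weights are arbitrary non negative numbers.

- For every $p$ we construct a graph on $p+2$ vertices in which no $p$ cuts achieve a ratio above $\rho_p$. The guarantee of [4] therefore cannot be improved for MAX CUT, MAX SET SPLITTING or symmetric submodular functions, whatever the running time. The number of solutions needed for ratio $1-\varepsilon$ is $2\ln\varphi/\varepsilon+O(1)$, where $\varphi=(1+\sqrt5)/2$ and $2\ln\varphi\approx0.962$.
- We give a graph on six vertices in which no single bisection achieves more than $3/7$. Hence MAX BISECTION does not have the exchange property. On $n$ vertices we compute in polynomial time a single bisection of ratio $1/2-O(1/\sqrt{\log n})$, and the constant $1/2$ is optimal.
- The number of bisections needed for ratio $1-\varepsilon$ is $(2\ln2+o(1))/\varepsilon$ as $\varepsilon\to0$, where $2\ln 2\approx1.386$.

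The closest earlier results concern one solution. Angel, Bampis and Gourvès [2] gave a polynomial time ratio of $0.439$ for biobjective MAX CUT and showed that $1/2$ cannot be exceeded. This is the case $p=1$ of our first result; we know of no earlier matching example for $p\ge2$. For MAX BISECTION on graphs whose order is a multiple of four, [4] obtains a quarter of the single-objective ratio. This gives $0.174$ there, and $0.219$ with the later algorithm of [3].

Two other lines of work use different benchmarks. In [8, 11], a computed set is compared with the best approximate Pareto set of the same instance, and no bound valid for all instances is sought. In simultaneous MAX CUT [5, 6], one approximates a given vector that is promised to be attainable. Our algorithm for one bisection borrows two ideas from that area: the second moment argument of Kühn and Osthus [9], and the separate treatment of vertices of large degree by Bhangale, Kopparty and Sachdeva [6].

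Section 2 fixes the terminology and recalls the guarantee of [4]. Section 3 proves that it is optimal. Sections 4 and 5 treat MAX BISECTION with one solution and with many solutions, respectively. Section 6 lists the questions that remain.

## 2 Preliminaries on biobjective approximation

An instance has a finite set of feasible solutions and two non negative objectives $w_1,w_2$, both to be maximized. We write $w(S)=(w_1(S),w_2(S))$ and $opt_i=\max_S w_i(S)$. A vector *weakly dominates* another if it is at least as large in both coordinates. The vector $w(S)$ is *non-dominated* if no different vector $w(T)$ weakly dominates it.

For $0<r\le1$, a solution $S$ *$r$-approximates* $T$ if $w(S)$ weakly dominates $r\,w(T)$. An *$r$-approximate Pareto set* contains an $r$-approximation of every feasible solution. In particular, $\{S\}$ is such a set exactly when $w_i(S)\ge r\cdot opt_i$ for $i=1,2$. For a problem $\Pi$, let $N_\Pi(\varepsilon)$ be the least $p$ such that every instance of Biobjective $\Pi$ has a $(1-\varepsilon)$-approximate Pareto set with at most $p$ solutions.

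In Biobjective MAX CUT, every edge of a graph has two non negative weights. A solution is a set $S$ of vertices, and $w_i(S)$ is the total $i$-th weight of the edges with exactly one end in $S$. In Biobjective MAX BISECTION, the number of vertices is even and $S$ must contain half of them.

Cut functions are non negative, symmetric and submodular. Every such function $f$ satisfies

$$f(S\,\Delta\,T)\ \ge\ f(S)-f(T) \tag{1}$$

by the proof of [4, Lemma 1]. For cuts this is immediate, since an edge cut by $S$ and not by $T$ is cut by $S\Delta T$. Inequality (1) implies the following property.

**Property 1 ([4])** *For all feasible $S_1,S_2$ and all $\alpha\in(0,1]$ with $w_2(S_1)<\alpha w_2(S_2)$ and $w_1(S_2)<\alpha w_1(S_1)$, some feasible $S_3$ has $w_i(S_3)>(1-\alpha)w_i(S_i)$ for $i=1,2$.*

The next statement is [4, Theorem 1], together with a step of its proof that we need separately. We include the short argument.

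**Proposition 1 ([4])** *(a) If some solution $S$ has $w_i(S)\ge r^\ell opt_i$ for $i=1,2$, where $0<r<1$ and $\ell\ge1$ is an integer, then there is an $r$-approximate Pareto set with at most $2\ell-1$ solutions.*

*(b) An instance satisfying Property 1 has a $\rho_p$-approximate Pareto set with at most $p$ solutions, for every $p\ge1$.*

**Proof:** One solution suffices if some $opt_i$ is zero, so we scale to $opt_1=opt_2=1$. The *strip* $(i,j)$ consists of the solutions $T$ with $r^j<w_i(T)\le r^{j-1}$. A member of a strip that maximizes the other objective $r$-approximates the whole strip.

For (a), $S$ approximates every solution with both values at most $r^{\ell-1}$. All other solutions lie in the $2(\ell-1)$ strips with $j<\ell$.

For (b), let $r=\rho_p$ and let $S_i$ be optimal for $w_i$. If $w_2(S_1)\ge r^p$, then $S_1$ approximates every solution outside the $p-1$ strips $(2,j)$ with $j<p$. The case $w_1(S_2)\ge r^p$ is symmetric. Otherwise Property 1 gives a solution with both values above $1-r^p=r^{\lceil p/2\rceil}$, and (a) applies. □

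Since $p/2\le\lceil p/2\rceil\le(p+1)/2$, we have $\rho_p^{\,p}+\rho_p^{\,p/2}\ge1\ge\rho_p^{\,p+1}+\rho_p^{(p+1)/2}$. The positive root of $y^2+y=1$ is $1/\varphi$, so

$$\varphi^{-2/p}\ \le\ \rho_p\ \le\ \varphi^{-2/(p+1)} . \tag{2}$$

## 3 Approximation with a given number of solutions for Max Cut

To defeat $p$ solutions we need $p+1$ cuts of which no two have a good common approximation. The difficulty is that a graph also contains all the cuts obtained by mixing the intended ones, and each of these must be controlled. We first give a sufficient condition for prescribing the entire set of non-dominated vectors. We then apply it to a geometric progression.

### 3.1 Prescribing the non-dominated vectors

Consider reals $0<x_0<x_1<\dots<x_p$, with increments $d_s=x_s-x_{s-1}$.

**Property A** *The sequence satisfies:*

*(i) $d_{s+1}-d_s\le d_p/p$ for $1\le s<p$;*

*(ii) $x_p\le3x_0$;*

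*(iii) $x_p-x_0\le x_{\lfloor p/2\rfloor}$.*

Condition (i) limits the convexity of the sequence. Condition (iii) is necessary for the next theorem, as one sees by applying (1) to the two extreme cuts.

**Theorem 1** *If $x_0,\dots,x_p$ satisfies Property A, then there is an instance of Biobjective MAX CUT on $p+2$ vertices whose non-dominated vectors are exactly $(x_s,x_{p-s})$, $0\le s\le p$.*

**Proof:** We first build a set function whose maximum over sets of size $s$ is $x_s-x_0$. Put $\gamma=d_p/p$ and $\delta_v=d_v-\gamma v$ for $1\le v\le p$. By (i), $\delta_1\ge\dots\ge\delta_p=0$. Define

$$u_v=\begin{cases}\delta_v+\gamma&\text{if $v$ is odd,}\\ \delta_v&\text{if $v$ is even.}\end{cases}$$

For $U\subseteq\{1,\dots,p\}$ with $n_1$ odd and $n_0$ even elements, let

$$F(U)=\sum_{v\in U}u_v+2\gamma\,n_1n_0=\sum_{v\in U}\delta_v+\frac\gamma2\,(2n_1)(2n_0+1).$$

Let $s=|U|$. The integers $2n_1$ and $2n_0+1$ have sum $2s+1$, so their product is at most $s(s+1)$. For $U=\{1,\dots,s\}$ these two integers are $s$ and $s+1$ in some order. As $\delta_v$ is non-increasing, we obtain

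$$F(U)\ \le\ \sum_{v=1}^s(\delta_v+\gamma v)=x_s-x_0,\qquad\text{with equality for }U=\{1,\dots,s\}. \tag{3}$$

Let $q=\lceil p/2\rceil\lfloor p/2\rfloor$. Taking $s=p$ gives

$$\sum_{v=1}^p u_v+2\gamma q=x_p-x_0 . \tag{4}$$

By (4) and (ii), $\gamma q\le(x_p-x_0)/2\le x_0$.

*The graph.* The vertices are $a,b,1,\dots,p$. For odd $v$ let $t_1(v)=b$ and $t_2(v)=a$. For even $v$ let $t_1(v)=a$ and $t_2(v)=b$. Starting from zero weights, we add the following non negative amounts.

1. Add $x_0-\gamma q$ to both weights of the edge $ab$.
2. For each $v$, add $u_v$ to the first weight of the edge $v\,t_1(v)$. Add $u_{p+1-v}$ to the second weight of the edge $v\,t_2(v)$.
3. For each of the $q$ pairs $(v,v')$ with $v$ odd and $v'$ even, and for $i=1,2$, add $\gamma$ to the $i$-th weight of each edge of the path $t_i(v),v,v',t_i(v')$.

Each path of step 3 has three edges and joins $a$ to $b$.

*Cuts that separate $a$ from $b$.* Let $S$ be such a cut, and let $U$ be the set of $v$ that it separates from $t_1(v)$. The other vertices $v$ are exactly those separated from $t_2(v)$. Every subset $U$ arises in this way.

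Each path of step 3 has one or three cut edges, and it has three exactly when both of its end edges are cut. For $i=1$ this means $v,v'\in U$. For $i=2$ it means $v,v'\notin U$. The reflection $v\mapsto p+1-v$ either preserves or exchanges the two parity classes, so it preserves the product $n_1n_0$. Therefore

$$w_1(S)=x_0+F(U),\qquad w_2(S)=x_0+F(U^*),\qquad\text{where }U^*=\{p+1-v: v\notin U\}.$$

If $|U|=s$ then $|U^*|=p-s$, and (3) shows that $(x_s,x_{p-s})$ weakly dominates $w(S)$. If $U=\{1,\dots,s\}$ then $U^*=\{1,\dots,p-s\}$, and $w(S)=(x_s,x_{p-s})$.

*Cuts that do not separate $a$ from $b$.* Now $ab$ is not cut. Each path of step 3 has an even number of cut edges, hence at most two. By (4) and (iii), both values of the cut are at most $x_p-x_0\le x_{\lfloor p/2\rfloor}$. The cut is thus weakly dominated by $(x_{\lfloor p/2\rfloor},x_{\lceil p/2\rceil})$.

The $p+1$ vectors $(x_s,x_{p-s})$ are attained, they are pairwise incomparable, and every cut is weakly dominated by one of them. □

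### 3.2 The optimal ratio

**Lemma 1** *For every $p\ge1$, the sequence $x_s=\rho_p^{\,p-s}$, $0\le s\le p$, satisfies Property A.*

**Proof:** Write $\rho=\rho_p$. By (2), and since $\varphi^2<2.62<e$,

$$\rho^p\ \ge\ \varphi^{-2}\ >\ e^{-1}\ >\ (1-1/p)^p .$$

Hence $1-\rho<1/p$. The increments satisfy $d_s=\rho\,d_{s+1}$, so $d_{s+1}-d_s=(1-\rho)d_{s+1}\le d_p/p$. This is (i). Next, $x_0=\rho^p>1/3$ and $x_p=1$, which gives (ii). Finally, $x_p-x_0=1-\rho^p=\rho^{\lceil p/2\rceil}=x_{\lfloor p/2\rfloor}$, which gives (iii). □

**Theorem 2** *For every $p\ge1$, there is an instance of Biobjective MAX CUT on $p+2$ vertices that has no $r$-approximate Pareto set with at most $p$ solutions, for any $r>\rho_p$.*

**Proof:** Let $\rho=\rho_p$. Theorem 1 and Lemma 1 give an instance whose non-dominated vectors are $z_s=(\rho^{p-s},\rho^s)$, $0\le s\le p$.

In an $r$-approximate Pareto set with at most $p$ members, some cut approximates two vectors $z_s$ and $z_{s'}$ with $s<s'$. This cut is weakly dominated by some $z_t$. If $t<s'$, the first coordinates give $r\le\rho^{s'-t}\le\rho$. Otherwise $t>s$, and the second coordinates give $r\le\rho^{t-s}\le\rho$. □

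Irrational weights are not essential. Multiplying each weight by a factor in $[1,1+\eta]$ changes the ratio of any set of cuts by a factor of at most $1+\eta$. So for each fixed $r>\rho_p$ the weights can be taken rational, and then integral.

**Corollary 1** *Let $\Pi$ be MAX CUT, MAX SET SPLITTING (with sets of size at least two), or the maximization of a non negative symmetric submodular function. For every $p\ge 1$, the best ratio that $p$ solutions can guarantee for Biobjective $\Pi$ is exactly $\rho_p$. Moreover,*

$$N_\Pi(\varepsilon)=\min\{p:\rho_p\ge1-\varepsilon\}=\frac{2\ln\varphi}{\varepsilon}+O(1).$$

**Proof:** Each of these problems satisfies (1) and contains MAX CUT. Proposition 1 and Theorem 2 therefore give the exact ratio and the first equality. By (2), the minimum differs by at most one from $2\ln\varphi/\ln\frac1{1-\varepsilon}$, which is $2\ln\varphi/\varepsilon+O(1)$. □

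## 4 Approximation with one solution for Max Bisection

The symmetric difference of two bisections need not be a bisection, so (1) is no longer available. We show that this can push the ratio below $1/2$, but only by an amount that vanishes on large graphs.

### 4.1 An instance on six vertices

**Proposition 2** *Biobjective MAX BISECTION has an instance on six vertices with $opt_1=opt_2=7$ in which every bisection has value $3$ on at least one objective. Hence one solution cannot guarantee more than $3/7$, and Property 1 does not hold.*

**Proof:** The vertices are $\infty$ and the residues $0,\dots,4$ modulo $5$. A bisection is determined by the pair of residues on the side of $\infty$. The non zero first weights are

$$w_1(01)=w_1(04)=2,\qquad w_1(12)=w_1(34)=w_1(0\infty)=1 .$$

The pair $\{1,4\}$ cuts all five edges, so $opt_1=7$. Each pair of consecutive residues has first value $3$:

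| pair | $\{0,1\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{3,4\}$ | $\{4,0\}$ |
|---|---|---|---|---|---|
| cut edges | $04,\ 12$ | $01,\ 0\infty$ | $12,\ 34,\ 0\infty$ | $04,\ 0\infty$ | $01,\ 34$ |

Let $w_2$ be the image of $w_1$ under the permutation $x\mapsto2x$, with $\infty$ fixed. Then $opt_2=7$. The permutation sends the five consecutive pairs onto the five non-consecutive pairs, so each of the latter has second value $3$. This covers all ten bisections.

By Proposition 1, Property 1 would give a single solution of ratio $\rho_1=1/2$, and there is none. □

### 4.2 Large graphs

**Theorem 3** *For Biobjective MAX BISECTION on $n$ vertices, a deterministic polynomial time algorithm finds a bisection $S$ with $w_i(S)\ge\big(\frac12-O(1/\sqrt{\log n})\big)opt_i$ for $i=1,2$. For no even $n\ge4$ can one bisection guarantee more than $1/2$.*

**Proof:** For the second statement, take the instance of Theorem 2 with $p=1$ and add $n-3$ isolated vertices. Each non-trivial cut of the three original vertices extends to a bisection, so the non-dominated vectors remain $(1,\frac12)$ and $(\frac12,1)$.

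For the algorithm, we may assume that neither weight function is zero, and we scale each to total weight $1$. A uniformly random bisection shows that $opt_i\ge1/2$. Let the *degree* of a vertex be the sum of both weights over its incident edges. The degrees sum to $4$.

Put $h=\lfloor\log_2n\rfloor$. Sort the vertices by degree, and let $H$ be the $h$ largest and $L$ the $h$ smallest. Every vertex outside $H$ has degree at most $4/h$, and the degrees in $L$ sum to at most $4h/n$.

Let $m_i$ be the maximum $i$-th weight of a cut of the subgraph induced by $H$. By Proposition 1 with $p=1$, some cut of this subgraph has $i$-th weight at least $m_i/2$ for both $i$. We find one among the $2^h\le n$ candidates. We then place the vertices of $L$ so that each side has $h$ vertices of $H\cup L$.

Group the remaining vertices into pairs. The two vertices of pair $j$ go to opposite sides, in the order given by a sign $\xi_j\in\{-1,1\}$. The signs are unbiased and 4-wise independent, and are drawn from an explicit sample space of polynomial size [1]. Every outcome is a bisection.

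Let $E'$ be the set of edges that avoid $L$ and do not lie inside $H$. Let $Y_i$ be the $i$-th weight of the cut edges of $E'$. The indicator that an edge of $E'$ is cut equals $1$, $(1\pm\xi_j)/2$ or $(1\pm\xi_j\xi_{j'})/2$ with $j\ne j'$. Thus $\mathbb E Y_i\ge w_i(E')/2$, and

$$Y_i-\mathbb EY_i=\sum_{1\le|I|\le2}c_I\prod_{j\in I}\xi_j,\qquad \sum_I|c_I|\le\frac12,\qquad |c_I|\le\frac4h .$$

The last bound holds because all edges contributing to $c_I$ meet one pair, whose two degrees sum to at most $8/h$. By 4-wise independence, $\operatorname{Var}Y_i=\sum_Ic_I^2\le2/h$.

Consequently some sample point has $\sum_{i}(Y_i-\mathbb EY_i)^2\le4/h$, and we find it by enumeration. Let $S$ be its bisection. Since $opt_i\le m_i+w_i(E')+4h/n$ and $opt_i\ge1/2$,

$$w_i(S)\ \ge\ \frac{m_i+w_i(E')}2-\frac2{\sqrt h}\ \ge\ \Big(\frac12-\frac{4h}n-\frac4{\sqrt h}\Big)opt_i .\qquad\square$$

**Corollary 2** *For every fixed $\eta>0$, a $(\frac12-\eta)$-approximate Pareto set with one solution for Biobjective MAX CUT can be computed in polynomial time.*

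**Proof:** Add enough isolated vertices that every cut extends to a bisection and the error term in Theorem 3 is at most $\eta$. □

## 5 Approximation with many solutions for Max Bisection

We now determine the leading term of $N_{\mathrm{Bis}}(\varepsilon)$, where Bis stands for MAX BISECTION.

The lower bound starts from two stars with a common centre and $m$ leaves each, one star for each objective. The balance constraint restricts their values to about $(s,m-s)$. We then subdivide each unit step of $s$ into smaller steps. To keep the resulting vectors from approximating one another, the length of these steps must grow with $\max\{s,m-s\}$. A gadget of bounded size reads $s/m$ approximately and selects the length.

### 5.1 The construction

Fix an integer $K\ge3$. For $1\le k\le K$, define

$$t_k=\frac{k-1/2}K,\qquad \mu_k=\max\{t_k,1-t_k\}+\frac1{2K},\qquad r_k=\Big\lfloor\frac K{\mu_k}\Big\rfloor,$$

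$$\lambda_k(t)=K^3\big(t^2-(t-t_k)^2\big),\qquad J_k=\Big\{t:\ |t-t_k|\le\frac1{2K}-\frac1{K^2}\Big\}.$$

The function $\lambda_k$ is affine, its slope lies in $(0,2K^3)$, and $|\lambda_k|\le K^3$ on $[0,1]$. For $t\in J_k$ and $k'\ne k$, put $\theta=|t-t_k|$. Then $|t-t_{k'}|\ge1/K-\theta$, so

$$\lambda_k(t)-\lambda_{k'}(t)\ \ge\ K^3\big((1/K-\theta)^2-\theta^2\big)=K^2(1/K-2\theta)\ \ge\ 2 . \tag{5}$$

Let $\mathcal O=\{(k,j):1\le k\le K,\ 0\le j<r_k\}$ and $R=|\mathcal O|$.

**Lemma 2** *There are constants $c_1,c_2$, depending only on $K$, with the following property. For every $m\ge1$ there is an instance of Biobjective MAX BISECTION on $2(m+R+1)$ vertices in which each vector*

$$V(s,k,j)=\Big(c_1+\lambda_k\big(\tfrac sm\big)+s+\tfrac j{r_k},\ \ c_2+\lambda_k\big(\tfrac sm\big)+m-s-\tfrac j{r_k}\Big),\qquad 0\le s\le m,\ (k,j)\in\mathcal O,$$

*is the value of a bisection, and every bisection is weakly dominated by one of these vectors.*

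**Proof:** The vertices are two sets $C_1,C_2$ of size $m$, a pair $a,\bar a$, and a pair $o,\bar o$ for each $o\in\mathcal O$. Given a bisection, let $z_v=1$ if $v$ is separated from $a$, and $z_v=0$ otherwise. Put

$$s=\sum_{v\in C_1}z_v,\qquad s'=\sum_{v\in C_2}z_v,\qquad t=s/m .$$

Call the bisection *regular* if it separates all $R+1$ pairs. In that case $s'=m-s$. Every choice of $s\in\{0,\dots,m\}$ and $(z_o)\in\{0,1\}^{\mathcal O}$ occurs for some regular bisection.

With $M=(R+1)(K^3+1)$, consider the two polynomials

$$P_\pm=\sum_{o=(k,j)\in\mathcal O}z_o\Big(\lambda_k(t)\pm\frac j{r_k}\Big)-M\Big(\sum_{o\in\mathcal O}z_o-1\Big)^2 .$$

We encode them by the standard correspondence between quadratic Boolean polynomials and cuts (see [7]). On regular bisections, the following edge sets, each of total weight $1$, have the indicated cut weights.

| edges | cut weight |
|---|---|
| $ao$ | $z_o$ |
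| $a\bar o$ | $1-z_o$ |
| $av$ for all $v\in C_1$, weight $1/m$ each | $t$ |
| $\bar av$ for all $v\in C_1$, weight $1/m$ each | $1-t$ |
| $oo'$ | $z_o+z_{o'}-2z_oz_{o'}$ |
| $\bar ov$ for all $v\in C_1$, weight $1/m$ each | $1-z_o-t+2z_ot$ |

After substituting $z_o^2=z_o$, the only non-linear terms of $P_\pm$ are $z_oz_{o'}$ with negative coefficients and $z_ot$ with positive coefficients. The last two rows produce these terms. The first four rows then correct the linear terms, whatever their signs.

We obtain non negative weightings $g_+$ and $g_-$ whose cut weights on regular bisections are $P_+$ and $P_-$, up to additive constants. These constants do not depend on $m$. Neither do the total weights of $g_+$ and $g_-$, which we bound by $\Gamma$.

Let $W=\Gamma+R+1$. The weighting $w_1$ is the sum of $g_+$, weight $1$ on each edge from $a$ to $C_1$, and weight $W$ on the edge joining each of the $R+1$ pairs. The weighting $w_2$ is defined in the same way from $g_-$ and $C_2$. There are three kinds of bisections.

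- *Regular, with $z_o=1$ for exactly one $o=(k,j)$.* The value is $V(s,k,j)$, for suitable constants $c_1,c_2$. Here $P_\pm\ge-(K^3+1)$.
- *Regular, with $\sum_oz_o\ne1$.* Then $P_\pm\le R(K^3+1)-M=-(K^3+1)$. The bisection is weakly dominated by any bisection of the first kind with the same $s$.
- *Not regular.* At most $R$ pairs are separated, and $s+s'\le m+R+1$. The two values are thus at most $s+(R+1)W$ and $m-s+(R+1)W$. Since $g_\pm\ge0$, every regular bisection with the same $s$ has at least these values. □

### 5.2 The number of solutions

**Theorem 4** *As $\varepsilon\to0$,*

$$N_{\mathrm{Bis}}(\varepsilon)=\frac{2\ln2+o(1)}{\varepsilon}.$$

*The lower bound holds even for graphs whose number of vertices is a multiple of four.*

**Proof:** We begin with the upper bound. A graph with $n\le\log_2(1/\varepsilon)$ vertices has at most $1/\varepsilon$ bisections, and we take them all. For larger graphs, Theorem 3 gives one bisection of ratio at least $\tau$, where $\tau$ depends only on $\varepsilon$ and tends to $1/2$ as $\varepsilon\to0$. With $\ell=\lceil\ln(1/\tau)/\varepsilon\rceil$ we have $(1-\varepsilon)^\ell\le\tau$. Proposition 1(a) then gives a $(1-\varepsilon)$-approximate Pareto set of size at most $2\ell-1=(2\ln2+o(1))/\varepsilon$.

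For the lower bound, fix $K$ and let $\varepsilon$ be sufficiently small in terms of $K$. Take the instance of Lemma 2, where $m$ is the largest integer such that

$$m\le\frac{1-1/K}{K\varepsilon}\qquad\text{and}\qquad m+R+1\text{ is even}.$$

Its number of vertices is a multiple of four. Call a triple $(s,k,j)$ *central* if $s/m\in J_k$.

We claim that if $(s,k,j)$ is central and $V(\tilde s,\tilde k,\tilde\jmath)$ weakly dominates $(1-\varepsilon)V(s,k,j)$, then the two triples are equal.

For $t\in J_k$ we have $\max\{t,1-t\}\le\mu_k-1/K^2$. Since $m$ is large, both coordinates of $V(s,k,j)$ are therefore at most $\mu_km$. Multiplying by $1-\varepsilon$ lowers each of them by at most

$$\varepsilon\mu_km\ \le\ \Big(1-\frac1K\Big)\frac{\mu_k}K\ \le\ \frac{1-1/K}{r_k}.$$

Put $y=s+j/r_k$, $\tilde y=\tilde s+\tilde\jmath/r_{\tilde k}$ and $D=\lambda_{\tilde k}(\tilde s/m)-\lambda_k(s/m)$. The two coordinates change by $D+(\tilde y-y)$ and $D-(\tilde y-y)$. Hence

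$$|\tilde y-y|\ \le\ D+\frac{1-1/K}{r_k}. \tag{6}$$

Since $D\le2K^3$, this implies $|\tilde s-s|\le2K^3+2$. The slope of $\lambda_{\tilde k}$ is less than $2K^3$, so for large $m$ we have $|\lambda_{\tilde k}(\tilde s/m)-\lambda_{\tilde k}(s/m)|<1/(Kr_k)$. Inequality (6) now gives

$$|\tilde y-y|\ <\ \lambda_{\tilde k}(s/m)-\lambda_k(s/m)+\frac1{r_k}.$$

If $\tilde k\ne k$, the right-hand side is negative by (5), which is impossible. Thus $\tilde k=k$ and $|\tilde y-y|<1/r_k$. Both $y$ and $\tilde y$ are multiples of $1/r_k$, so they are equal. Therefore $(\tilde s,\tilde\jmath)=(s,j)$, which proves the claim.

Consider any $(1-\varepsilon)$-approximate Pareto set. Using Lemma 2, assign to each member a triple whose vector weakly dominates that member. Every central vector is the value of a bisection, so by the claim every central triple is assigned to some member. The interval $J_k$ has length $1/K-2/K^2$, so the set has size at least

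$$\sum_{k=1}^Kr_k\Big(m\Big(\frac1K-\frac2{K^2}\Big)-1\Big).$$

Since $r_k\ge K/\mu_k-1$, it follows that

$$\liminf_{\varepsilon\to0}\ \varepsilon N_{\mathrm{Bis}}(\varepsilon)\ \ge\ \Big(1-\frac1K\Big)\Big(1-\frac2K\Big)\Big(\frac1K\sum_{k=1}^K\frac1{\mu_k}-\frac1K\Big).$$

As $K\to\infty$, the right-hand side tends to

$$\int_0^1\frac{dt}{\max\{t,1-t\}}=2\ln2 .\qquad\square$$

Since $2\ln2>2\ln\varphi$, Theorem 4 and Proposition 1 show that Property 1 also fails on graphs whose order is a multiple of four. These are the graphs considered in [4].

## 6 Conclusion

The ratio $\rho_p$ of Bazgan, Gourvès and Monnot is the exact guarantee of $p$ solutions for biobjective MAX CUT, and hence for MAX SET SPLITTING and symmetric submodular maximization. In the worst case, the structure of cuts gives nothing beyond Property 1. Requiring balanced cuts does change the answer: the number of solutions needed for ratio $1-\varepsilon$ grows asymptotically by the factor $\ln2/\ln\varphi\approx1.44$.

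For MAX BISECTION our bounds match only asymptotically. We have not determined the exact ratio for a fixed $p$, and in particular we do not know whether one bisection always achieves $3/7$. Our constructions do not apply to MAX PARTITION or MAX MATCHING, the other problems for which [4] gives guarantees with $p$ solutions. Finally, Corollary 2 approaches $\rho_1$ in polynomial time, and it would be interesting to know for which $p\ge2$ the same can be done for $\rho_p$.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

[2] E. Angel, E. Bampis, and L. Gourvès. Approximation algorithms for the bi-criteria weighted max-cut problem. *Discrete Applied Mathematics*, 154(12):1685–1692, 2006.

[3] P. Austrin, S. Benabbas, and K. Georgiou. Better balance by being biased: a 0.8776-approximation for Max Bisection. In *Proceedings of SODA 2013*. arXiv:1205.0458.

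[4] C. Bazgan, L. Gourvès, and J. Monnot. Approximation with a fixed number of solutions of some multiobjective maximization problems. *Journal of Discrete Algorithms*, 22:19–29, 2013.

[5] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva, and D. Thiruvenkatachari. Near-optimal approximation algorithm for simultaneous Max-Cut. In *Proceedings of SODA 2018*. arXiv:1801.04497.

[6] A. Bhangale, S. Kopparty, and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. In *Proceedings of ICALP 2015*. arXiv:1407.7759.

[7] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123(1–3):155–225, 2002.

[8] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing*, 39(4):1340–1371, 2009.

[9] D. Kühn and D. Osthus. Maximizing several cuts simultaneously. *Combinatorics, Probability and Computing*, 16(2):277–283, 2007.

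[10] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS 2000*, pages 86–92.

[11] S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348(2–3):334–356, 2005.
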